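# A Short Proof of the Posterior Error Bound for Ridge Function Surrogates via Gaussian Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a short, self-contained proof of the main error bound behind `LazyDINO` [Cao et al., arXiv:2411.12726, Theorem 3.1]. The bound controls the expected Kullback–Leibler divergence between a Bayesian posterior and its ridge function approximation. The existing argument rests on the Gaussian Poincaré inequality in Hilbert space and its extension to subspaces. We instead rotate two independent copies of the discarded part of the parameter into each other. The surrogate is constant along this rotation, and the bound reduces to a one-line inequality for a periodic function of one real variable. The proof holds in infinite dimensions, for every $H^1_\mu$ forward map and every square-integrable ridge surrogate. Applying the Cauchy–Schwarz inequality to the periodic function already gives the original theorem. Applying Parseval's identity halves both of its constants, which is optimal.

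**Keywords:** Bayesian inverse problem, ridge function, surrogate model, dimension reduction, Gaussian rotation

## 1. Introduction

We study the error incurred when the forward model of a *Bayesian inverse problem* (BIP) is replaced by a function of finitely many linear features. A parameter $m$ in a Hilbert space $\mathscr M$ has a Gaussian prior $\mu$ and is observed through a parameter-to-observable (PtO) map $\mathcal G$:

$$
y=\mathcal G(m)+n,\qquad n\sim\mathcal N(0,\Gamma_n).
$$

Conditioning on the data gives

$$
\underbrace{\mathrm d\mu^y(m)}_{\text{Posterior}}\propto\underbrace{\exp\Big(-\tfrac12\|\mathcal G(m)-y\|^2_{\Gamma_n^{-1}}\Big)}_{\text{Likelihood}}\ \underbrace{\mathrm d\mu(m)}_{\text{Prior}}. \tag{1}
$$

A *ridge function surrogate* is a map $\widetilde{\mathcal G}\circ\mathcal P$, where $\mathcal P$ is a projector of finite rank. Substituting it for $\mathcal G$ in (1) defines an approximate posterior $\widetilde\mu^y$.

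### 1.1. The posterior error bound

Cao, Chen, Brennan, O'Leary-Roseberry, Marzouk, and Ghattas [1, Theorem 3.1] bound the data-averaged Kullback–Leibler (KL) divergence between $\mu^y$ and $\widetilde\mu^y$ by two terms. One measures the sensitivity of $\mathcal G$ in the directions that $\mathcal P$ discards. The other measures the distance from the surrogate to the best ridge function. This theorem determines the surrogate architecture in their method.

The proof in [1] joins two quoted results with a triangle inequality: a KL identity [2, Proposition 4.1] and a ridge approximation bound [3, Proposition 7]. The second carries the difficulty, and it depends in turn on the Gaussian Poincaré inequality in infinite dimensions.

### 1.2. Proving the bound using a Gaussian rotation

Let $\xi$ and $\eta$ be independent copies of the discarded component $m-\mathcal Pm$. We hold $\mathcal Pm$ fixed and follow the closed curve

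$$
u(t)=\mathcal G(\mathcal Pm+\xi\cos t+\eta\sin t).
$$

Its mean squared displacement over a quarter turn is twice the error of the best ridge function. Its mean squared speed is the sensitivity term. Comparing the two is an exercise in one variable. Our contributions are as follows.

**(C1) A direct proof at full strength.** We use neither of the quoted results and assume no Poincaré or logarithmic Sobolev inequality. The argument needs no Hermite expansion, semigroup, Gaussian integration by parts, or tensorization. One computation handles the subspace, the vector-valued output, and the infinite-dimensional input.

**(C2) Optimal constants from the same argument.** Both error terms receive the coefficient $1/2$ instead of $1$, and neither coefficient can be reduced.

### 1.3. Related works

#### 1.3.1. Error bounds for ridge functions and their posteriors

The reduction of the expected KL divergence to a mean squared error is due to Cui and Zahm [2]. Our first step reproves their inequality by the same idea.

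Zahm, Constantine, Prieur, and Marzouk [4, Propositions 2.4 and 2.5] bound the error of the best ridge function in finite dimensions. They start from the scalar Gaussian Poincaré inequality, deduce a subspace version, and pass to vector-valued maps. Hilbert space extensions appear in [3] and [5, Theorem 24], both of which take the Poincaré inequality as input. Zhang et al. [6, Proposition 3.9] obtain an expected KL bound with the coefficient $1/2$ for finite-dimensional partially linear models, assuming a subspace Poincaré inequality. The coefficient $1/2$ in our setting also follows from [2, 3] and orthogonality, so our contribution lies in the proof.

#### 1.3.2. Proofs of the Gaussian Poincaré inequality

To be self-contained, each of the arguments above needs a proof of the Poincaré inequality in addition to the transfer to subspaces. Standard choices are a Hermite expansion [7], tensorization followed by the central limit theorem [8, Theorem 3.20], and a covariance identity derived by interpolation and integration by parts [9, Proposition 13.8].

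The rotation we use is that of Maurey and Pisier [10]; see also [11]. In its usual form it runs over a quarter circle and loses a factor $\pi^2/8$ in the Poincaré inequality. We apply it to the discarded component alone and observe that the theorem of [1] can absorb this loss. We then remove the loss by using the full circle. We know of no reference for this last refinement, though it may be folklore.

### 1.4. Notation

- The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a positive operator $A$, we set $\|x\|_{A}=\|A^{1/2}x\|$. The Hilbert–Schmidt norm is $\|\cdot\|_{\mathrm{HS}}$.
- The latent prior is $\rho=\mathcal N(0,\mathrm{Id}_{d_r})$. It is called $\pi$ in [1], a letter we reserve for the number.
- Statements and numbering from [1] refer to its November 2024 arXiv version.

### 1.5. Outline of the paper

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendix A contains the entire proof of the main theorem. Appendix B proves two supplementary statements that the main proof does not use.

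## 2. Approximating Bayesian inverse problems using ridge functions

### 2.1. Prior, noise, and forward map

We work under the assumptions of [1].

**Assumption 2.1 (Gaussian prior).** The space $\mathscr M$ is a real separable Hilbert space, and $\mu=\mathcal N(0,\mathcal C)$ with $\mathcal C$ positive definite, self-adjoint, and of trace class.

**Assumption 2.2 (Gaussian noise).** The noise $n\sim\mathcal N(0,\Gamma_n)$ on $\mathbb R^{d_y}$ is independent of $m$, and $\Gamma_n$ is positive definite.

Let $\gamma$ be the marginal density of $y$. Let $H_{\mathcal C}=\mathcal C^{1/2}\mathscr M$ carry the norm $\|\cdot\|_{\mathcal C^{-1}}$, and let $H_{\Gamma_n}=\mathbb R^{d_y}$ carry the norm $\|\cdot\|_{\Gamma_n^{-1}}$.

**Assumption 2.3 (Sobolev PtO map).** The map $\mathcal G$ belongs to the Gaussian Sobolev space $H^1_\mu(\mathscr M;H_{\Gamma_n})$, with Malliavin derivative $D_H\mathcal G$ and norm

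$$
\|\mathcal G\|_{H^1_\mu}^2=\mathbb E_{m\sim\mu}\Big[\|\mathcal G(m)\|_{\Gamma_n^{-1}}^2+\|D_H\mathcal G(m)\|^2_{\mathrm{HS}(H_{\mathcal C},H_{\Gamma_n})}\Big].
$$

As usual, this space is the completion of the *smooth cylindrical maps* in the displayed norm [12, Chapter 5], [5, Section 2.1]. These are the $C_b^\infty$ functions of finitely many continuous linear functionals. For such maps, $D_H\mathcal G(m)$ is the ordinary derivative $D\mathcal G(m)$ restricted to $H_{\mathcal C}$.

### 2.2. Subspace decomposition of the prior

Let $\psi_1,\dots,\psi_{d_r}$ be orthonormal in $H_{\mathcal C}$, and define

$$
\mathcal E_rm=\big(\langle m,\psi_j\rangle_{\mathcal C^{-1}}\big)_{j=1}^{d_r},\qquad \mathcal D_rx=\sum_{j=1}^{d_r}x_j\psi_j,\qquad \mathcal P=\mathcal D_r\mathcal E_r,\qquad \mathcal Q=\mathrm{Id}-\mathcal P. \tag{2}
$$

As in [1], $\mathcal P$ is bounded on $\mathscr M$, so $(\mathcal E_rm)_j=\langle a_j,m\rangle_{\mathscr M}$ with $\mathcal Ca_j=\psi_j$. On $H_{\mathcal C}$, both $\mathcal P$ and $\mathcal Q$ are orthogonal projectors.

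For $m\sim\mu$, put $z=\mathcal E_rm$ and $\xi=\mathcal Qm$. Applying $\mathcal E_r$ and $\mathcal Q$ to the identity $\mathbb E[z_jm]=\psi_j$ shows that $z$ has identity covariance and is uncorrelated with $\xi$. Since the two are jointly Gaussian,

$$
m=\mathcal D_rz+\xi,\qquad (z,\xi)\sim\rho\otimes\mu_\perp,\qquad \mu_\perp:=\mathcal Q_\sharp\mu. \tag{3}
$$

### 2.3. Latent representations of ridge functions

Let the columns of $V$ form an orthonormal basis of $H_{\Gamma_n}$. Then $V^*=V^\top\Gamma_n^{-1}$ is an isometry from $H_{\Gamma_n}$ onto Euclidean $\mathbb R^{d_y}$. Define

$$
\begin{aligned}
g(z)&=V^*\widetilde{\mathcal G}(\mathcal D_rz), &&\text{(Surrogate)}\\
g_{\mathrm{opt}}(z)&=V^*\,\mathbb E_{\xi\sim\mu_\perp}\big[\mathcal G(\mathcal D_rz+\xi)\big], &&\text{(Optimal ridge function)}\\
\mathcal H_A&=\mathbb E_{m\sim\mu}\big[D_H\mathcal G(m)^*D_H\mathcal G(m)\big]. &&\text{(Expected Gauss–Newton Hessian)}
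\end{aligned}
$$

By the definition of the Hilbert–Schmidt norm,

$$
\mathrm{Tr}_{H_{\mathcal C}}(\mathcal Q\mathcal H_A\mathcal Q)=\mathbb E_{m\sim\mu}\|D_H\mathcal G(m)\mathcal Q\|^2_{\mathrm{HS}(H_{\mathcal C},H_{\Gamma_n})}. \tag{4}
$$

## 3. Error analysis for ridge function surrogates

### 3.1. Bounding the posterior approximation error

**Theorem 3.1 (Posterior error of a ridge function surrogate).** *Let Assumptions 2.1–2.3 hold, and let $\mathcal P$ be as in (2). Every ridge function $\widetilde{\mathcal G}\circ\mathcal P\in L^2_\mu(\mathscr M;H_{\Gamma_n})$ satisfies*

$$
\mathbb E_{y\sim\gamma}\big[\mathcal D_{\mathrm{KL}}(\mu^y\|\widetilde\mu^y)\big]\le\frac12\underbrace{\mathrm{Tr}_{H_{\mathcal C}}\big((\mathrm{Id}-\mathcal P)\mathcal H_A(\mathrm{Id}-\mathcal P)\big)}_{\text{Parameter reduction error}}+\frac12\underbrace{\mathbb E_{z\sim\rho}\|g_{\mathrm{opt}}(z)-g(z)\|^2}_{\text{Latent representation error}}.
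$$

The proof is in Appendix A. Theorem 3.1 of [1] is the same statement with both coefficients equal to $1$, and it follows because both terms are nonnegative.

**Proposition 3.2 (Optimality of the constants).** *Neither coefficient in Theorem 3.1 can be lowered, however large the other is made.*

A linear example shows this; see Appendix B.1.

### 3.2. Bounding the objective gradient error

A second, independent estimate [1, Theorem 3.2] concerns the training of a latent transport map $T_\theta$. We include it for completeness, with a condensed form of the argument in [1].

For $h\in H^1_\rho$, let $\mathcal L_h^y(\theta)$ be the reverse KL objective with latent forward map $h$. It depends on $h$ only through the term $\frac12\mathbb E_{z\sim\rho}\|h(T_\theta(z))-V^*y\|^2$. As in [1], its gradient is taken under the expectation.

**Proposition 3.3 (Gradient error).** *Suppose that $g\in H^1_\rho$ and that*

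$$
K_\theta:=\|\nabla_\theta T_\theta\|_{L^\infty}\,\big\|\mathrm d(T_{\theta\sharp}\rho)/\mathrm d\rho\big\|_{L^\infty}<\infty.
$$

*Then*

$$
\mathbb E_{y\sim\gamma}\big\|\nabla_\theta\mathcal L^y_{g_{\mathrm{opt}}}(\theta)-\nabla_\theta\mathcal L^y_g(\theta)\big\|\le K_\theta\Big(\tfrac12\|g_{\mathrm{opt}}+g\|_{H^1_\rho}+\mathbb E_{y\sim\gamma}\|V^*y\|\Big)\|g_{\mathrm{opt}}-g\|_{H^1_\rho}.
$$

The proof is in Appendix B.2. The reference objective here is $\mathcal L^y_{g_{\mathrm{opt}}}$, which is the one that the proof in [1] differentiates. Remark B.1 shows that it cannot be replaced by the full-space objective.

## 4. Conclusion

The posterior error bound of [1] follows from the inequality $\log s\le s-1$, the two-copy formula for a variance, and a comparison between the displacement and the speed of a closed curve. The Gaussian form of the prior enters only through the independence in (3) and invariance under rotation. Rotating the discarded component produces the trace term directly, with the optimal constant, so no functional inequality has to be proved on the whole space and then transferred to a subspace.

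## Appendix A. Proof of Theorem 3.1

*Proof.* Applying $V^*$ to $y$, $\mathcal G$, and $\widetilde{\mathcal G}$ changes neither side of the inequality, so we may assume $\Gamma_n=V=\mathrm{Id}$. Let $z\sim\rho$, $\xi\sim\mu_\perp$, $\eta\sim\mu_\perp$, and $n\sim\mathcal N(0,\mathrm{Id})$ be independent, and set

$$
m=\mathcal D_rz+\xi,\qquad m'=\mathcal D_rz+\eta,\qquad y=\mathcal G(m)+n,\qquad R=\mathcal G-\widetilde{\mathcal G}\circ\mathcal P.
$$

By (3), both $m$ and $m'$ have law $\mu$.

**Step 1: From the posterior to the residual.** Let $\widetilde\gamma$ be the marginal density of the data under the surrogate model. Both $\gamma$ and $\widetilde\gamma$ are strictly positive. Bayes' rule and $\log s\le s-1$ give

$$
\log\frac{\mathrm d\mu^y}{\mathrm d\widetilde\mu^y}(m)=\frac{\|n+R(m)\|^2-\|n\|^2}{2}+\log\frac{\widetilde\gamma(y)}{\gamma(y)}\le\frac12\|R(m)\|^2+\langle R(m),n\rangle+\Big(\frac{\widetilde\gamma(y)}{\gamma(y)}-1\Big).
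$$

The last two terms have mean zero, because $n$ is centered and independent of $m$, and $y\sim\gamma$. Given $y$, the law of $m$ is $\mu^y$, so the mean of the left side is the expected KL divergence. This mean is well defined, since the negative part is at most $(\mathrm d\widetilde\mu^y/\mathrm d\mu^y)(m)$, which has mean one. Hence

$$
\mathbb E_{y\sim\gamma}\big[\mathcal D_{\mathrm{KL}}(\mu^y\|\widetilde\mu^y)\big]\le\tfrac12\,\mathbb E\|R(m)\|^2. \tag{A.1}
$$

**Step 2: Canceling the surrogate.** Independent copies $X,X'$ of a square-integrable random vector satisfy $\mathbb E\|X\|^2=\|\mathbb EX\|^2+\frac12\mathbb E\|X'-X\|^2$. Given $z$, the vectors $R(m)$ and $R(m')$ are such copies, with mean $g_{\mathrm{opt}}(z)-g(z)$. The surrogate cancels in their difference because $\mathcal Pm=\mathcal Pm'$. Therefore

$$
\mathbb E\|R(m)\|^2=\mathbb E\|g_{\mathrm{opt}}(z)-g(z)\|^2+\tfrac12\,\mathbb E\|\mathcal G(m')-\mathcal G(m)\|^2. \tag{A.2}
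$$

**Step 3: Rotating $m$ into $m'$.** By (A.1), (A.2), and (4), it remains to show that

$$
\mathbb E\|\mathcal G(m')-\mathcal G(m)\|^2\le2\,\mathbb E\|D_H\mathcal G(m)\mathcal Q\|^2_{\mathrm{HS}(H_{\mathcal C},\mathbb R^{d_y})}. \tag{A.3}
$$

Each side is the square of a seminorm of $\mathcal G$ bounded by $2\|\mathcal G\|_{H^1_\mu}$. By the definition of $H^1_\mu$, we may thus take $\mathcal G$ smooth and cylindrical. Put

$$
\xi_t=\xi\cos t+\eta\sin t,\qquad u(t)=\mathcal G(\mathcal D_rz+\xi_t).
$$

The curve $u$ is smooth and $2\pi$-periodic; let $c_k\in\mathbb C^{d_y}$ be its Fourier coefficients. The number $|i^k-1|^2$ equals $2k^2$ for $|k|\le1$ and is at most $4\le 2k^2$ for all other integers $k$. Parseval's identity then yields

$$
\int_0^{2\pi}\|u(t+\tfrac\pi2)-u(t)\|^2\,\frac{\mathrm dt}{2\pi}=\sum_{k\in\mathbb Z}|i^k-1|^2\|c_k\|^2\le2\sum_{k\in\mathbb Z}k^2\|c_k\|^2=2\int_0^{2\pi}\|\dot u(t)\|^2\,\frac{\mathrm dt}{2\pi}. \tag{A.4}
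$$

We have $\dot\xi_t=\xi_{t+\pi/2}$. For every $t$, the triple $(z,\xi_t,\xi_{t+\pi/2})$ has the law of $(z,\xi,\eta)$, since both are centered Gaussian with the same covariance. The expectations of the integrands in (A.4) therefore do not depend on $t$. Evaluating them at $t=0$ gives

$$
\mathbb E\|\mathcal G(m')-\mathcal G(m)\|^2\le2\,\mathbb E\|D\mathcal G(m)\eta\|^2.
$$

Finally, $\eta$ is centered, independent of $m$, and has covariance $\mathcal Q\mathcal C\mathcal Q^*$, where the adjoint is taken in $\mathscr M$. Thus

$$
\mathbb E\big[\|D\mathcal G(m)\eta\|^2\,\big|\,m\big]=\|D\mathcal G(m)\mathcal Q\mathcal C^{1/2}\|^2_{\mathrm{HS}(\mathscr M,\mathbb R^{d_y})}=\|D_H\mathcal G(m)\mathcal Q\|^2_{\mathrm{HS}(H_{\mathcal C},\mathbb R^{d_y})},
$$

because $\mathcal C^{1/2}:\mathscr M\to H_{\mathcal C}$ is unitary. This proves (A.3). ∎

**Remark A.1.** The theorem as stated in [1] does not need Fourier series. In place of (A.4), use the Cauchy–Schwarz bound of Maurey and Pisier,

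$$
\|u(\tfrac\pi2)-u(0)\|^2\le\frac\pi2\int_0^{\pi/2}\|\dot u(t)\|^2\,\mathrm dt.
$$

It gives (A.3) with $\pi^2/4$ instead of $2$. The two error terms then have the coefficients $\pi^2/16$ and $1/2$, both less than $1$.

## Appendix B. Proofs of Propositions 3.2 and 3.3

### B.1. Proof of Proposition 3.2

*Proof.* Take the standard Gaussian prior on $\mathbb R^2$, scalar noise of variance one, and $\mathcal Pm=(m_1,0)$. Let $\mathcal G(m)=am_1+bm_2$ and $\widetilde{\mathcal G}=0$. Then $\widetilde\mu^y=\mu$, so the expected KL divergence is the mutual information between $m$ and $y$, namely $\frac12\log(1+a^2+b^2)$. The parameter reduction error is $b^2$, and the latent representation error is $a^2$.

Setting $a=0$ and letting $b\to0$ forces the first coefficient to be at least $1/2$. Setting $b=0$ and letting $a\to0$ does the same for the second. ∎

### B.2. Proof of Proposition 3.3

*Proof.* For smooth cylindrical $\mathcal G$, differentiation under the expectation and Jensen's inequality give $\|g_{\mathrm{opt}}\|_{H^1_\rho}\le\|\mathcal G\|_{H^1_\mu}$. By completion, $g_{\mathrm{opt}}\in H^1_\rho$ in general.

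Put $e=g_{\mathrm{opt}}-g$ and $s=\frac12(g_{\mathrm{opt}}+g)-V^*y$. The two data misfits differ by $\langle e,s\rangle$. The chain rule, a change of measure, and the Cauchy–Schwarz inequality give

$$
\big\|\nabla_\theta\mathcal L^y_{g_{\mathrm{opt}}}-\nabla_\theta\mathcal L^y_g\big\|\le K_\theta\,\mathbb E_\rho\big[\|\nabla e\|_F\|s\|+\|e\|\,\|\nabla s\|_F\big]\le K_\theta\|e\|_{H^1_\rho}\|s\|_{H^1_\rho}.
$$

Now use $\|s\|_{H^1_\rho}\le\frac12\|g_{\mathrm{opt}}+g\|_{H^1_\rho}+\|V^*y\|$ and average over $y$, which has a finite second moment. ∎

**Remark B.1.** The full-space objective averages the misfit of $\mathcal G$ over $\xi$. It exceeds $\mathcal L^y_{g_{\mathrm{opt}}}$ by a conditional variance term, which can depend on $\theta$, although [1, Proposition 2.1] treats it as constant.

For an example, take $\mathcal G(m)=m_1m_2$ in the setting of B.1, so that $g=g_{\mathrm{opt}}=0$. The excess is $\frac12\mathbb E[T_\theta(z)^2]$. For small $\theta$, let $T_\theta(z)=z+\theta z\chi(z)$, where $\chi\ge0$ is smooth, compactly supported, and not identically zero. The excess then has derivative $\mathbb E[z^2\chi(z)]>0$ at $\theta=0$, while the right side of Proposition 3.3 vanishes. This distinction does not affect Theorem 3.1.
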